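# The Price of Sovereignty: A Sharp Welfare Guarantee for Farsighted Climate Coalitions under Tipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the welfare cost of voluntary participation in a dynamic climate game with heterogeneous regions and stochastic tipping. Abatement costs are quadratic, a single coalition with transfers is renegotiated at every instant, and a withdrawing region foresees the further withdrawals it sets off. Temperature diffuses on a bounded range, and damages rise fast enough relative to the tipping hazard. We construct a treaty, without sanctions or club benefits, under which Markov equilibria exist. Each yields at least the aggregate welfare of a world planner whose abatement costs are multiplied by $(8+2\sqrt2)/7\approx1.547$. This factor holds for any number of regions and in every climate state. Within this negotiation framework, no treaty that treats identical regions alike guarantees a smaller one.

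---

Any party to the Paris Agreement may leave it, and a party that leaves keeps the benefit of the abatement done by those who stay. A climate treaty must survive this temptation for generations, while the planet warms and perhaps passes tipping points. How much welfare must the right to leave cost?

The classical answer is that it costs most of the gains from cooperation, because stable coalitions are small or achieve little (Carraro and Siniscalco, 1993; Barrett, 1994). Dynamics appear to make matters worse. Rubio and Ulph (2007) find that membership falls as pollution accumulates. Cai, Cui, Duan, and Zhu (2025), our starting point, study heterogeneous regions facing stochastic tipping. In their calibration, both warming and tipping shrink the stable coalition, and ever larger club benefits or sanctions (Nordhaus, 2015) are needed to hold the grand coalition together. They compare fixed coalitions across climate states. They leave open what an institution can achieve when accession and withdrawal are endogenous and agreements are renegotiated.

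The stability test in these studies supposes that the remaining members stay together after a withdrawal, even if they too would rather leave. Farsighted stability drops this supposition (Chwe, 1994; Ray and Vohra, 1997), and it is known to support larger climate coalitions (de Zeeuw, 2008; Osmani and Tol, 2009; Diamantoudi and Sartzetakis, 2018). Two papers are closest to ours. Ray and Vohra (2001) bound the inefficiency of coalition formation in a static public-good model with identical agents. Vosooghi, Arvaniti, and van der Ploeg (2022) characterize the number and size of farsighted coalitions in an integrated assessment model with certain forms of heterogeneity. Other dynamic theories examine contract length, beliefs about future negotiations, and the convergence of coalition processes (Battaglini and Harstad, 2016; Karp and Sakamoto, 2021; Grabisch et al., 2026; Heitzig, 2026). To our knowledge, none gives a welfare guarantee that is uniform over regional characteristics and climate states in a game with tipping.

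We provide such a guarantee and find its best constant. As in Roughgarden and Tardos (2002), we compare equilibrium with a handicapped planner, in our case one whose abatement costs are multiplied by a factor $k$. All results assume quadratic abatement costs and one coalition with transfers, renegotiated continuously. They also assume noisy temperature on a bounded range and a monotonicity condition on damages and hazards, which the calibration of Cai et al. satisfies. There are three findings.

*A guarantee along the whole warming path.* Under an explicit treaty among farsighted regions, equilibria exist, and all of them do at least as well as the planner with $k^*=(8+2\sqrt2)/7$. The welfare lost to free-riding is thus at most 55 percent of the first-best abatement bill, however large the damages are.

*The limit of treaty design.* No treaty in our framework that treats identical regions alike guarantees a factor below $k^*$. If regions apply the myopic stability test instead, the factor grows without bound in the number of regions.

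*Connection and sanctions.* A simpler treaty that shares costs in proportion to benefits guarantees the factor 2 for any order of withdrawals. If additive club benefits and sanctions cover a fraction $\zeta$ of each region's share of the abatement bill, the factor falls to $2/(1+\zeta)$.

Section I sets out the model, Section II states the results, and Section III concludes. Proofs are in the appendices.

## I. Model

### A. Principal Assumptions

Time is continuous. The set of regions is $N=\{1,\dots,n\}$ with $n\ge2$, and the discount rate is $r>0$.

**Emissions and Benefits:** As in Cai et al. (2025), region $i$ earns $\alpha_iq_i-\frac12\beta_iq_i^2$ from emissions $q_i\in\mathbb R$, where $\alpha_i,\beta_i>0$. We call $\gamma_i=1/\beta_i$ its *capacity* and $a_i=\alpha_i\gamma_i-q_i$ its abatement. Abatement costs $a_i^2/(2\gamma_i)$. Write $E=\sum_i\alpha_i\gamma_i$, $A=\sum_ia_i$, $\Gamma_S=\sum_{i\in S}\gamma_i$, and $\Gamma=\Gamma_N$. The least cost of global abatement $A$ is $A^2/(2\Gamma)$.

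**Temperature:** Temperature follows
$$dT=\lambda(E-A)\,dt+\sigma\,dZ,$$
where $Z$ is a Brownian motion and $\lambda,\sigma>0$. It is reflected at the ends of an interval $I=[T_L,T_U]$. The noise and the reflection are our additions. The noise may be arbitrarily small and the interval arbitrarily wide.

**Tipping and Damages:** The regime $J\in\{0,\dots,K\}$ counts past tipping events. It moves to $J+1$ at rate $H(T,J)\ge0$, which is continuous and nondecreasing in $T$, with $H(T,K)=0$. Region $i$ suffers a damage flow $D_i(T,J)$ that is continuous in $T$, and $D=\sum_iD_i$. Let $d_i^J$ be the minimum of $D_i$ over all temperatures and all regimes after $J$, and set $d_i^K=0$. We maintain the following condition throughout.

**Assumption 1.** *For all $i$ and $J$, the function $\dfrac{D_i(T,J)-d_i^J}{r+H(T,J)}$ is strictly increasing in $T$.*

Without tipping, this says only that damages increase with temperature. With tipping, it ensures that no region wants warming in order to hasten the next regime. Damages need not be convex or proportional across regions.

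**Connection and Sanctions:** A non-member $j$ may lose a flow $s_j\ge0$, its *stake*. The stake combines sanctions with forgone club benefits, which Cai et al. call connection. Stakes are zero except under Treaty II below.

**The Planner:** For $k>0$, define
$$L_k^*(T,J)=\inf\ \mathbb E\int_0^\infty e^{-rt}\Big[D(T_t,J_t)+k\,\frac{A_t^2}{2\Gamma}\Big]dt,$$
where the infimum is over bounded adapted abatement policies. The first-best loss is $L_1^*$.

### B. Emission Decisions

Let $L_i(T,J)$ be region $i$'s expected discounted loss from damages, abatement, net payments, and lost stakes. Its *shadow price* of carbon is $p_i=\lambda L_i'$, where primes denote derivatives in $T$. Write $P_S=\sum_{i\in S}p_i$, $P=P_N$, and $L=\sum_iL_i$.

Current decisions enter region $i$'s Hamilton–Jacobi–Bellman (HJB) equation only through its *flow payoff* $u_i$. This equals $p_iA-a_i^2/(2\gamma_i)$, plus net transfers, less any lost stake. A coalition $S$ maximizes the sum of its members' payoffs, and each non-member maximizes its own. Hence $a_j=\gamma_jz_j$, where $z_j=P_S$ for members and $z_j=p_j$ for non-members. Global abatement is $A(S)=\sum_j\gamma_jz_j$. The coalition and a non-member $j$ obtain
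$$U(S)=P_S\Big[A(S)-\tfrac12\Gamma_SP_S\Big],\qquad o_j(S)=p_j\Big[A(S)-\tfrac12\gamma_jp_j\Big]-s_j.\tag{1}$$
Flow payoffs are measured relative to zero abatement. Their total is at most $\Gamma P^2/2$, which the grand coalition attains.

### C. Transfers and Coalition Stability

At every instant all regions come to the negotiating table. A region that walks out stays out for that instant, and the others continue to negotiate. Given $p$, we define the coalition $\phi(R)$ that emerges from a table $R$ by induction on its size.

If $|R|=1$, then $\phi(R)=R$ and the lone member receives $U(R)$. If $|R|\ge2$, member $i$ has the *outside option*
$$\omega_i(R)=o_i\big(\phi(R\setminus\{i\})\big).$$
A *treaty* makes offers $v_i(R)$ that sum to $U(R)$. Two things can then happen.

*Signature:* If $v_i(R)\ge\omega_i(R)$ for all $i\in R$, the table may sign, and $\phi(R)=R$.

*Withdrawal:* A member with $\omega_i(R)\ge v_i(R)$ may leave, and $\phi(R)=\phi(R\setminus\{i\})$.

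The treaty may restrict which willing member leaves, but must allow one to do so when the table cannot sign. It cannot forbid an acceptable signature, so unanimity clauses are unavailable. An *outcome* is a coalition $S=\phi(N)$ produced by this recursion, with payoffs $v_i(S)$ for members and $o_j(S)$ for the others. There may be several outcomes. A treaty is *impartial* if its rules do not depend on the regions' labels and it makes equal offers to members with the same capacity, shadow price, and outside option.

The usual internal stability test has $R\setminus\{i\}$ in place of $\phi(R\setminus\{i\})$. We impose no separate external stability test, since every non-member has chosen to leave and returns to the table at the next instant. We study two impartial treaties.

**Treaty I: Priority Treaty.** Stakes are zero. Let $\Psi(R)=U(R)-\sum_{i\in R}\omega_i(R)$ and
$$v_i(R)=\omega_i(R)+\frac{|p_i|}{\sum_{j\in R}|p_j|}\,\Psi(R),$$
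with $v_i(R)=0$ if the denominator vanishes. This is an optimal sharing rule in the sense of Eyckmans and Finus (2004) and Weikard (2009). The table signs if $\Psi(R)>0$, loses a member if $\Psi(R)<0$, and may do either if $\Psi(R)=0$. When $\Psi(R)\le0$, every member is willing to leave, and priority is assigned as follows:

- At a table $R\ne N$, a member with the lowest ratio $\gamma_i/p_i$ leaves. Formally, it maximizes $p_i/\gamma_i$.
- At $N$, a member leaves whose departure results in the highest total flow payoff.

Treaty I never abandons a table at which all members could be given more than their outside options.

**Treaty II: Proportional Treaty.** Members share the coalition's abatement cost in proportion to their shadow prices, in the spirit of Kaneko (1977):
$$v_i(R)=p_i\Big[A(R)-\tfrac12\Gamma_RP_R\Big].$$
Any willing member may leave. The stakes $s_j(S,p)\ge0$ may depend on the coalition and, continuously, on shadow prices.

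### D. Coalition Dynamics

A *Markov equilibrium* has two components. The first is a family of functions $L_i(\cdot,J)$ whose derivatives are Lipschitz and vanish at $T_L$ and $T_U$. The second is a public lottery, measurable in the state, over the outcomes at prices $p(T,J)$. The expected flow payoffs $\bar u_i(T,J)$ of this lottery must satisfy
$$rL_i=D_i+p_iE-\bar u_i+\tfrac12\sigma^2L_i''+H\,\big[L_i(T,J+1)-L_i(T,J)\big]\tag{2}$$
for all $i$ and $J$ and almost every $T$.

By Itô's formula, $L_i$ is then region $i$'s expected loss along the induced path. Shadow prices therefore account for all future accessions, withdrawals, transfers, and tipping events.

**Proposition 1.** *Under Treaty I or Treaty II, a Markov equilibrium exists. In every equilibrium, $p_i(T,J)>0$ for all $i$, all $J$, and all $T\in(T_L,T_U)$.*

*Proof.* See Appendices A1–A3.

Equilibrium coalitions can change irregularly with temperature. The next lemma lets us bound welfare without computing them.

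**Lemma 1.** *Let $(L_i)$ have the stated regularity and satisfy (2). If $\sum_i\bar u_i\ge\Gamma P^2/(2k)$ almost everywhere, then $L\le L_k^*$. If $\sum_i\bar u_i\le\Gamma P^2/(2k)$ almost everywhere, then $L\ge L_k^*$.*

*Proof.* See Appendix A4.

## II. Results

### A. Parametrization

The results need no calibration, but we check that Assumption 1 covers the benchmark of Cai et al. (2025). There $D_i(T,0)=\frac12\rho_iT^2+\eta_iT$ with $-\rho_i<\eta_i<0$ for all twelve regions. One tipping event doubles damages, $H(T,0)=0.007\max(0,T-2)$, and $r=0.03$.

Take $T_L=1$ and any $T_U>2$. Damages are strictly increasing on $I$, so only $J=0$ and $T>2$ need attention. There the relevant derivative has the sign of $(r+H)D_i'-0.007(D_i-d_i^0)$. This expression increases in $T$, and at $T=2$ it equals $0.03(2\rho_i+\eta_i)-0.007\rho_i>0$.

### B. Stable Coalitions and Welfare

Define
$$w^*=1-\frac1{2\sqrt2}\approx0.646,\qquad k^*=\frac1{w^*}=\frac{8+2\sqrt2}{7}\approx1.547.$$

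**Theorem 1.** *Consider any number of regions with any capacities, and any damages and hazards satisfying Assumption 1. In every Markov equilibrium under Treaty I, at every state $(T,J)$:*

1. *The total flow payoff is at least $w^*$ times its maximum $\Gamma P^2/2$ at the equilibrium shadow prices.*
2. *The aggregate loss satisfies $L(T,J)\le L^*_{k^*}(T,J)$.*

*Proof.* See Appendix B1.

The handicapped planner can always follow the first-best policy. If $C^*$ is the expected discounted abatement cost of that policy, part 2 gives
$$L-L_1^*\le(k^*-1)\,C^*\le0.55\,C^*.$$
Damages enter this bound only through $C^*$. If a catastrophe can be averted cheaply, voluntary participation costs little, however severe the catastrophe and however many regions are tempted to free-ride.

The reason is that the grand coalition fails only if the coalitions that would replace it are worth free-riding on. By (1), at least one of them must then deliver half of efficient abatement. When regions are small, a coalition with share $x$ of the shadow prices and share $g$ of capacity delivers the fraction $gx$ of efficient abatement and the fraction $gx(2-x)$ of the efficient payoff. The priority rule tends to keep $g\ge x$, so the worst case is $g=x=1/\sqrt2$.

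The difficulty is that the first region to leave may take much of the capacity with it. The proof shows that the heterogeneity which permits this also lowers the other regions' outside options by enough to compensate.

### C. The Limits of Allocation Mechanisms

**Theorem 2.** *Consider $n$ identical regions satisfying Assumption 1, with zero stakes.*

1. *There are numbers $k_n$, depending only on $n$ and converging to $k^*$ along a subsequence, such that every impartial treaty has an equilibrium with $L=L^*_{k_n}$. In this equilibrium, $L>L_k^*$ for all $k<k_n$, and coalition size is the same at all interior temperatures and in all regimes.*
2. *Suppose instead that coalitions must pass the myopic test $U(S)\ge\sum_{i\in S}o_i(S\setminus\{i\})$. Then every equilibrium with $L_1=\dots=L_n$ has $L\ge L_k^*$ for $k=n^2/(2n+18)$.*

*Proof.* See Appendix B2.

Theorems 1 and 2 together solve a design problem: $k^*$ is the smallest factor that an impartial treaty can guarantee across all economies and equilibria of the model. The worst case is approached by identical regions, so heterogeneity, warming, and tipping add nothing to it under Treaty I. Part 2 shows that the guarantee fails when regions are myopic.

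### D. Connection and Sanctions

We model connection as an additive flow $b_i\ge0$ that region $i$ receives whenever it is a member, whatever the size of the coalition. Losses are measured from a baseline that includes $b_i$. A non-member's stake is then $b_j$ plus any sanction, and $L$ counts both as pure waste. In the grand coalition under Treaty II, region $j$'s share of the abatement bill is $p_j\Gamma P/2$.

**Theorem 3.** *Under Assumption 1, consider any Markov equilibrium of Treaty II. Let $\zeta\in[0,1]$ satisfy $s_j(S,p)\ge\zeta\,p_j\Gamma P/2$ for all $S$, all $j\notin S$, and all equilibrium prices. (The value $\zeta=0$ always qualifies.) Then, at every interior temperature and in every regime:*

1. *Global abatement is at least $\frac{1+\zeta}2\,\Gamma P$.*
2. *Each region's flow payoff is at least $\frac{1+\zeta}{2}$ times its grand-coalition payoff $p_i\Gamma P/2$, and $L\le L^*_{2/(1+\zeta)}$.*
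3. *Any region with $s_j(S,p)\ge p_j\Gamma P/2$ for all $S$ not containing $j$ is a member.*

*Proof.* See Appendix B3.

With fixed stakes, a rise in shadow prices lowers the fraction of the bill that stakes cover. This is consistent with the erosion found by Cai et al. Part 1 shows that, among farsighted regions under Treaty II, erosion cannot push abatement below half of the level that is efficient at current shadow prices.

Part 3 identifies a core of regions whose stakes are large relative to their shadow prices. As a rough illustration, take stakes proportional to peak benefits $\alpha_i^2/(2\beta_i)$ and use $\rho_i$ as a proxy for $p_i$. In the calibration of Cai et al., the four lowest ratios belong to Africa, Other Asia, India, and the Middle East. These are the four regions they name as being drawn in by a higher connection rate.

Because the instruments are additive here, only their sum affects behavior. Replacing a constant sanction by an equal connection benefit $b_i$ leaves the equilibrium membership and emissions unchanged and raises region $i$'s welfare by $b_i/r$.

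## III. Conclusions

When regions foresee the consequences of their own withdrawal and renegotiate continuously, the right to leave a climate treaty has a bounded price. In our model, a suitable treaty performs at least as well as a world government facing abatement costs 55 percent higher, and no impartial treaty can promise a factor below $k^*$. Membership may rise or fall along the warming path, but the guarantee holds at every temperature and after every tipping event.

The guarantee relies on transfers, commonly known payoffs, compliance within each instant, and a single coalition. Its constant is specific to quadratic abatement costs. We have defined equilibrium directly in continuous time and have not derived it as a limit of games with discrete commitment periods. How the bound changes with long commitments, rival coalitions, or private information remains open.

## Appendix A: Existence and Comparison

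### A1. Two Properties of the Treaties

Let $\mathcal U(p)$ be the set of outcome payoff vectors at $p\in\mathbb R^n$, and let $\|p\|=\sum_j|p_j|$. The proof of Proposition 1 uses only two properties of $\mathcal U$, and it also applies when $n=1$.

(P1) $\mathcal U$ has nonempty values and a closed graph.

(P2) $|u_i|\le3\Gamma|p_i|\,\|p\|$ for every $u\in\mathcal U(p)$.

The brackets in (1) are at most $\Gamma\|p\|$ in absolute value. Under Treaty I, this gives $|o_j|\le\Gamma|p_j|\|p\|$ and $|\Psi(R)|\le2\Gamma\|p\|\sum_{j\in R}|p_j|$, which imply (P2).

Under Treaty II, every offer satisfies $|v_i(R)|\le\Gamma|p_i|\|p\|$. A non-member's payoff is at most $\Gamma|p_j|\|p\|$ because $s_j\ge0$, and it is at least the offer at the table that the region left. So (P2) holds again.

For (P1), the recursion always produces an outcome. There are finitely many maps $\phi$. For each, the offers and outside options are continuous in $p$; under Treaty I, the bound on $\Psi$ gives continuity where the denominator vanishes. The prices at which a given $\phi$ is admissible form a finite union of sets defined by weak inequalities between continuous functions. This set is closed, so the graph is closed.

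### A2. Positivity of Shadow Prices

Fix $i$ and argue by backward induction on $J$. The induction hypothesis for $J<K$ is that $L_i^+=L_i(\cdot,J+1)$ is nondecreasing and at least $d_i^J/r$. For $J=K$, terms containing $L_i^+$ vanish. Define
$$F_i=\frac{D_i+HL_i^+}{r+H}=\frac{d_i^J}{r}+\frac{D_i-d_i^J}{r+H}+\frac{H}{r+H}\Big(L_i^+-\frac{d_i^J}{r}\Big).$$
By Assumption 1, $F_i$ is continuous and strictly increasing.

By (P2), $p_iE-\bar u_i=c(T)L_i'$ for a bounded measurable function $c$. Equation (2) becomes
$$\tfrac12\sigma^2L_i''+cL_i'=(r+H)(L_i-F_i).\tag{A1}$$
Put $\mu(T)=\exp\big(2\sigma^{-2}\int_{T_L}^Tc\big)$ and $\xi=\mu L_i'$. Then $\xi'=\varrho\,(L_i-F_i)$, where $\varrho=2\mu(r+H)/\sigma^2$ is continuous and positive. Thus $\xi$ is continuously differentiable, and it vanishes at both ends of $I$.

Suppose $\xi<0$ on a maximal interval $(T_1,T_2)$. Then $\xi'(T_1)\le0\le\xi'(T_2)$, so
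$$L_i(T_1)\le F_i(T_1)<F_i(T_2)\le L_i(T_2).$$
This contradicts $L_i'<0$ on the interval. Hence $\xi\ge0$.

Suppose next that $\xi(T_0)=0$ at an interior point. Then $\xi'(T_0)=0$, so $L_i(T_0)=F_i(T_0)$. For $T>T_0$ and some constant $C$,
$$\xi'(T)\le\varrho(T)\,[L_i(T)-L_i(T_0)]\le C\int_{T_0}^T\xi.$$
Gronwall's inequality gives $\xi=0$ on $[T_0,T_U]$. There $L_i$ is constant and equal to $F_i$, a contradiction. So $p_i>0$ in the interior.

Finally, $\xi'(T_L)\ge0\ge\xi'(T_U)$ yields
$$F_i(T_L)\le L_i\le F_i(T_U).\tag{A2}$$
Since $F_i$ is a weighted average of $D_i/r$ and $L_i^+$, we have $L_i\ge d_i^{J-1}/r$ when $J\ge1$. This completes the induction.

### A3. Existence

We again proceed backward in $J$, taking $L^+_1,\dots,L^+_n$ as given. Fix $M>0$ and write $\hat p_i=\min\{\max\{p_i,0\},M\}$. Let $\mathcal W\subset L^2(I;\mathbb R^n)$ consist of the functions $\psi$ with $|\psi_i|\le M(E+3\Gamma nM)$ almost everywhere. This set is convex, and it is compact and metrizable in the weak topology.

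For $\psi\in\mathcal W$, the linear problems
$$(r+H)L_i-\tfrac12\sigma^2L_i''=D_i+HL_i^++\psi_i,\qquad L_i'(T_L)=L_i'(T_U)=0,$$
have unique solutions, which are bounded in $W^{2,\infty}$ uniformly in $\psi$. By linearity and the Arzelà–Ascoli theorem, weak convergence of $\psi$ implies uniform convergence of the prices $p_i=\lambda L_i'$.

Let $\Phi(\psi)\subset\mathcal W$ be the set of measurable selections from
$$T\mapsto E\,\hat p(T)-\operatorname{conv}\mathcal U(\hat p(T)).$$
By (P1) and (P2), $\operatorname{conv}\mathcal U$ is upper hemicontinuous with nonempty compact convex values. Hence $\Phi(\psi)$ is nonempty and convex.

The graph of $\Phi$ is weakly closed. Indeed, by Mazur's lemma, a weak limit of selections is an almost-everywhere limit of convex combinations of their tails. Upper hemicontinuity and convexity place this limit in the limiting set. The fixed point theorem of Glicksberg (1952) now gives $\psi\in\Phi(\psi)$.

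It remains to remove the truncation. Since $|\psi_i|\le(E+3\Gamma nM)|p_i|$, each $L_i$ solves an equation of the form (A1). Appendix A2 gives $p\ge0$ and (A2). Summing the equations and using $0\le\hat p\le p$, we obtain
$$\frac{\sigma^2}{2\lambda}P'\le C_1+3\Gamma P^2,\qquad P(T_L)=0,\qquad\int_IP\le C_2.$$
By (A2), the constants $C_1$ and $C_2$ do not depend on $M$. Gronwall's inequality yields
$$P\le\frac{2\lambda C_1}{\sigma^2}(T_U-T_L)\exp\Big(\frac{6\lambda\Gamma C_2}{\sigma^2}\Big).$$
For $M$ above this bound, $\hat p=p$, so (2) holds with $\bar u\in\operatorname{conv}\mathcal U(p)$. A measurable choice of weights on the finitely many maps $\phi$ supplies the lottery. This proves Proposition 1. ∎

### A4. Proof of Lemma 1

Note that $\Gamma P^2/(2k)=\max_A\{PA-kA^2/(2\Gamma)\}$. Under the first hypothesis, summing (2) gives, for almost every $T$ and all $A$,
$$rL\le D+k\frac{A^2}{2\Gamma}+\lambda(E-A)L'+\tfrac12\sigma^2L''+H\,[L(T,J+1)-L(T,J)].$$
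Apply Itô's formula to $e^{-rt}L(T_t,J_t)$ under any bounded policy. The formula is valid because $L'$ is Lipschitz and, as $\sigma>0$, temperature spends no time in null sets. The reflection terms vanish because $L'=0$ at the boundary. Since $L$ is bounded, letting $t\to\infty$ shows that $L$ is at most the planner's loss under that policy. Hence $L\le L_k^*$.

Under the second hypothesis, the displayed inequality is reversed at $A=\Gamma P/k$. So $L$ is at least the planner's loss under this feedback policy, which is at least $L_k^*$. ∎

## Appendix B: Proofs of the Main Theorems

### B1. Proof of Theorem 1

Part 2 follows from part 1 and Lemma 1. At the boundary of $I$ all flow payoffs vanish. By Proposition 1, it therefore suffices to prove part 1 for an arbitrary strictly positive price vector.

By homogeneity, normalize $P=\Gamma=1$. Put $h(z)=z(2-z)$ and $\theta=1/\sqrt2$, so that $w^*=\theta h(\theta)=1-\theta/2$. The total flow payoff under $S$, as a fraction of its maximum $1/2$, is
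$$w(S)=\sum_j\gamma_jh(z_j).$$

If $N$ signs, then $w=1$. Otherwise, let $S_i=\phi(N\setminus\{i\})$ and $y_i=A(S_i)-\gamma_ip_i/2$. The condition $\Psi(N)\le0$ reads
$$\sum_ip_iy_i\ge\tfrac12.\tag{B1}$$
The outcome is an $S_i$ with the largest $w(S_i)$. We suppose that $w(S_i)<w^*$ for every $i$ and contradict (B1).

**Case 1: some region $d$ has $p_d>0.6$.** Let $\varepsilon=1-p_d\in(0,0.4)$. For $i\ne d$, the inequality $z\le h(z)$ on $[0,1]$ gives $y_i\le w(S_i)<w^*$. Under $S_d$, every $j\ne d$ has $z_j\le\varepsilon$, so
$$y_d\le(1-\gamma_d)\varepsilon+\gamma_d\frac{1-\varepsilon}2\le\max\Big\{\varepsilon,\frac{1-\varepsilon}2\Big\}.$$
Therefore
$$\sum_ip_iy_i<\max\Big\{\varepsilon(1+w^*-\varepsilon),\ \tfrac12-\varepsilon\big(1-w^*-\tfrac\varepsilon2\big)\Big\}.$$
The first term is at most $0.4(0.6+w^*)<\frac12$. The second is below $\frac12$ because $1-w^*>0.35$. This contradicts (B1).

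**Case 2: every $p_j\le0.6$.** Writing $(\cdot)_+$ for the positive part, we measure heterogeneity by
$$\delta=\sum_j(\gamma_j-p_j)_+,\qquad e_i=\big(\gamma_i-(1-\delta)p_i\big)_+\le\gamma_i.$$
We have $e_i\le\gamma_i-(1-\delta)\min\{\gamma_i,p_i\}$ and $\sum_i\min\{\gamma_i,p_i\}=1-\delta$. Hence
$$\sum_ie_i\le1-(1-\delta)^2=h(\delta).\tag{B2}$$
Set $\nu=0.09\,h(\delta)$ and $x_0=\theta-\nu$, so that $0.617<x_0\le\theta$. In Steps 1–3, fix $i$ and write $x=P_{S_i}$ and $g=\Gamma_{S_i}$.

*Step 1: The priority rule retains capacity.* We show that if $x\ge\frac12$, then
$$g\ge\delta+(1-\delta)x-e_i.\tag{B3}$$

Call $O\subset N$ a *bottom set* if no ratio $\gamma_j/p_j$ inside $O$ exceeds a ratio outside it. We claim that a bottom set with $P_O\le\frac12$ has $\Gamma_O\le(1-\delta)P_O$. This is trivial if $O$ is empty. Otherwise, let $B=\{j:\gamma_j<p_j\}$, so that $P_B-\Gamma_B=\delta$. Either $O\subset B$ or $B\subset O$.

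- If $O\subset B$, then $\Gamma_O/P_O\le\Gamma_B/P_B\le1-\delta$.
- If $B\subset O$, the complements satisfy $\Gamma_{O^c}/P_{O^c}\ge\Gamma_{B^c}/P_{B^c}\ge1+\delta$. Hence $P_O-\Gamma_O\ge\delta P_{O^c}\ge\delta P_O$.

Now take $O=N\setminus(S_i\cup\{i\})$. By the priority rule, no ratio in $O$ exceeds a ratio in $S_i$. Thus either $O$ or $O\cup\{i\}$ is a bottom set, with price share at most $1-x\le\frac12$. Apply the claim to that set, and in the first case add $\gamma_i\le(1-\delta)p_i+e_i$. In both cases $1-g\le(1-\delta)(1-x)+e_i$, which is (B3).

*Step 2: The price share cannot be far above $x_0$.* We show that
$$gx(x-x_0)\le0.71\,e_i\,(1-3p_i+4p_i^2).\tag{B4}$$
The right side is nonnegative, so we may assume $x>x_0$. Since $e_i\le\gamma_i$ and $h\le1$,
$$w^*>g\,h(x)+\gamma_ih(p_i)\ge[g+e_ih(p_i)]\,h(x).$$
Combining this with (B3) and $1-h(p_i)=(1-p_i)^2$ gives
$$f(x)<e_i(1-p_i)^2,\qquad\text{where } f(x)=\delta+(1-\delta)x-\frac{w^*}{h(x)}.$$

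The function $f$ is concave on $(0,1]$, and $f(1)=1-w^*$. Moreover,
$$f(x_0)=\delta(1-x_0)-\nu\Big[1+\frac{\theta(2-\theta-x_0)}{h(x_0)}\Big]\ge0.29\,\delta-1.57\,\nu\ge0.$$
Here we used $2-\theta-x_0<0.676$, $h(x_0)>0.853$, and $\nu\le0.18\,\delta$. Concavity gives $f(x)\ge(1-w^*)(x-x_0)/(1-x_0)$, so
$$x-x_0\le\frac{1-x_0}{1-w^*}\,e_i(1-p_i)^2.$$

Also $gx=g\,h(x)/(2-x)<w^*/(1+p_i)$, because $x\le1-p_i$. Multiplying these two bounds gives (B4), since
$$\frac{w^*(1-x_0)}{1-w^*}<(2\sqrt2-1)(0.383)<0.71\quad\text{and}\quad\frac{(1-p_i)^2}{1+p_i}\le1-3p_i+4p_i^2.$$

*Step 3: A bound on the outside option.* Every non-member has $p_j\le0.6<x_0$. Therefore
$$(2-x_0)A(S_i)-w(S_i)=\sum_j\gamma_jz_j(z_j-x_0)\le gx(x-x_0)+\gamma_ip_i(p_i-x_0).$$
Using $w(S_i)<1-\theta/2$ and the definition of $y_i$, we get
$$(2-x_0)\big(y_i-\tfrac12\big)<-\frac\nu2+gx(x-x_0)-\gamma_ip_i\Big(1+\frac{x_0}2-p_i\Big).$$
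Now apply (B4), $\gamma_i\ge e_i$, and $1+x_0/2>1.3$:
$$(2-x_0)\big(y_i-\tfrac12\big)<-0.045\,h(\delta)+e_i\,(0.71-3.43p_i+3.84p_i^2).\tag{B5}$$

*Step 4: Averaging.* The cubic $p(0.71-3.43p+3.84p^2)$ has its only local maximum at $p\approx0.1334$, with value approximately $0.0428$. Its value at $p=0.6$ is $0.02064$. It is thus below $0.045$ on $[0,0.6]$. Multiply (B5) by $p_i$, sum over $i$, and use (B2):
$$(2-x_0)\Big(\sum_ip_iy_i-\tfrac12\Big)<-0.045\,h(\delta)+0.045\sum_ie_i\le0.$$
This contradicts (B1). ∎

### B2. Proof of Theorem 2

Let all regions have capacity $\gamma$ and price $p\neq0$. By (1), a coalition of size $m$ earns $\gamma p^2(m^2/2+n-m)$ per member. A non-member facing a coalition of size $m'$ earns $\gamma p^2(m'^2+n-m'-\frac12)$. The former is at least the latter exactly when
$$(m-1)^2\ge2m'(m'-1).\tag{B6}$$
The total flow payoff is $w_{n,m}\Gamma P^2/2$, where
$$w_{n,m}=\frac mn\,h\Big(\frac mn\Big)+\Big(1-\frac mn\Big)h\Big(\frac1n\Big).$$

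*Part 1.* Fix an impartial treaty and let every table sign whenever it may. By induction, the size of $\phi(R)$ depends only on $|R|$, so outside options and offers are equal at each table. The tables that sign have sizes $m_1=1<m_2<\cdots$, where $m_{l+1}$ is the least $m>m_l$ satisfying (B6) with $m'=m_l$. This is the familiar farsighted recursion for identical regions (see de Zeeuw, 2008; Diamantoudi and Sartzetakis, 2018). It gives $1,2,3,5,8,12,18,\dots$, and $m_{l+1}/m_l\to\sqrt2$.

Let $m(n)$ be the largest $m_l\le n$, and put $k_n=1/w_{n,m(n)}$. Along $n=m_{l+1}-1$ we have $m(n)/n\to\theta$, so $k_n\to1/(\theta h(\theta))=k^*$.

Apply Appendices A2 and A3 to a single agent with damage $D$ and $\mathcal U(P)=\{\Gamma P^2/(2k_n)\}$. Call the solution $L$ and set $L_i=L/n$. At interior temperatures, draw the coalition uniformly among those of size $m(n)$. By impartiality, all of these are outcomes. Each region expects $\Gamma P^2/(2nk_n)$, so (2) holds, and Lemma 1 gives $L=L^*_{k_n}$.

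By Appendix A4, the policy $A=\Gamma P/k_n$ attains $L^*_{k_n}$. Its abatement cost is strictly positive because $P>0$ in the interior. A planner with $k<k_n$ who follows this policy has a strictly smaller loss, so $L_k^*<L$.

*Part 2.* The myopic test is (B6) with $m'=m-1$, which forces $m\le3$. Since $h(z)\le2z$, we then have $w_{n,m}\le(2n+18)/n^2$. All flow payoffs vanish when $p=0$. The second half of Lemma 1 gives the claim. ∎

### B3. Proof of Theorem 3

Prices are strictly positive by Proposition 1. Hence $A(R)$ is nondecreasing in $R$, and $\Gamma_RP_R\le A(R)$. Let $S$ be the outcome. For every table $R\supset S$ and every $i\in R$,
$$v_i(R)\ge\tfrac12p_iA(R)\ge\tfrac12p_iA(S).\tag{B7}$$
Members of $S$ receive $v_i(S)$. Each non-member $j$ left some table $R\supset S$ with $o_j(S)\ge v_j(R)$. So every region's payoff, net of any lost stake, is at least $p_iA(S)/2$.

If $S=N$, then $A(S)=\Gamma P$. Otherwise, the first region $j$ to leave satisfies
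$$p_jA(S)-s_j\ge o_j(S)\ge v_j(N)=\tfrac12p_j\Gamma P,$$
so $A(S)\ge(1+\zeta)\Gamma P/2$. This proves part 1 and the individual bound in part 2. Summing over regions gives $\sum_i\bar u_i\ge(1+\zeta)\Gamma P^2/4$, and Lemma 1 applies with $k=2/(1+\zeta)$.

For part 3, (B7) shows that a non-member has $p_jA(S)-s_j>o_j(S)\ge p_jA(S)/2$. Hence $s_j<p_jA(S)/2\le p_j\Gamma P/2$. A region whose stake is always at least $p_j\Gamma P/2$ must therefore be a member. ∎
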